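# Log-HD: The Width of Log-depth Hypertree Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GYM algorithm evaluates a join of $n$ relations in $O(\log n)$ rounds when it is given a decomposition of logarithmic depth. Any generalized hypertree decomposition (GHD) of width $w$ and intersection width $iw$ can be made this shallow at width $\max(w,3iw)$, but finding a GHD of minimum width is NP-hard. This paper asks what logarithmic depth costs for *hypertree decompositions* (HDs), which can be found in polynomial time. For connected queries and constant $w$, we show that:

1. Every query with a GHD of width $w$ and intersection width $iw$ has an HD of depth $O(\log n)$ and width at most $\min(w+3iw,\,3w)$. It can be found in polynomial time from the query alone.
2. For all $2\le iw\le w$, there are queries with an HD of width $w$ and intersection width $iw$ for which every HD of width less than $w+2iw$ has depth $\Omega(\sqrt n)$.

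Thus, for HDs with $iw\ge2$, the worst-case cost of logarithmic depth is an additive $\Theta(iw)$. The first result improves the bound $9w+3$ obtained by combining earlier results, and $3w$ is optimal for every $w\ge2$. The second shows that the bound $\max(w,3iw)$, which has been claimed for HDs as well, fails whenever $2\le iw<w$. For a variant of the parameter, the *strong intersection width* $siw$, the optimal width is exactly $w+2siw$ whenever $siw\ge2$.

## 1 Introduction

Afrati, Joglekar, Ré, Salihoglu, and Ullman [3] showed that two properties of a decomposition govern the cost of a multiround join. Their algorithm GYM takes a GHD of constant width $w$ and depth $d$ of a query over $n$ relations. With high probability it runs in $O(d+\log n)$ rounds with $O(n(\mathrm{IN}^w+\mathrm{OUT})^2/M)$ communication. Here IN and OUT are the input and output sizes, and $M=\mathrm{IN}^{\Omega(1)}$ is the memory of a machine. They also introduced the *intersection width* $iw$ of a GHD, the number of relations needed to cover the attributes shared by two adjacent nodes. Their transformation Log-GTA reduces the depth of any GHD to $O(\log n)$ at width $\max(w,3iw)$. In particular, logarithmic depth is free when $iw\le w/3$.

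These results assume that a good GHD is available. However, deciding whether a query has a GHD of width 2 is already NP-complete [8]. The standard tractable substitute is the HD, which is a GHD that satisfies one more requirement, the *special condition* [9]. For constant width, even an HD of minimum depth can be found in polynomial time (Lemma 5). This leads to the question we study:

*If a query has a decomposition of width $w$ and intersection width $iw$, how wide must its log-depth HDs be?*

Two answers are suggested by earlier work. A width-$w$ GHD yields an HD of width $3w+1$ [2], and making an HD shallow triples its width [4], for a total of $9w+3$. If the input is already an HD, Appendix G.4.2 of [3] states, without proof, that width $\max(w,3iw)$ suffices. We show that the first answer is too large by a factor of three, and that the second is in general too small. Table 1 compares the upper bounds.

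| Input | Output | Width | Depth | Source |
|---|---|---|---|---|
| GHD | GHD | $\max(w,3iw)$ | $O(\log n)$ | [3] |
| HD | HD | $3w$ | $O(\log n)$ | [4], as stated in [3] |
| GHD | HD | $3w+1$ | unrestricted | [2] |
| GHD | HD | $w+iw+siw$ | $O(\log n)$ | Theorem 8 |
| GHD | HD | $\min(w+3iw,3w)$ | $O(\log n)$ | Corollary 9 |
| GHD with $iw=1$ | HD | $\max(w,3)$ | $O(\log n)$ | Theorem 11 |

**Table 1** Transformations of a decomposition of constant width $w$.

### 1.1 Log-HD: Log-depth HDs from GHDs

Our bound involves a variant of intersection width. The strong intersection width $siw$ counts all attributes of the relations on a node, including those that the node projects away. It equals $iw$ when nothing is projected away, and every GHD can be relabeled so that $siw\le\min(w,2iw)$.

▶ **Main Result 1.** If a query has a GHD of constant width $w$, intersection width $iw$, and strong intersection width $siw$, then it has an HD of depth $O(\log n)$ and width at most $w+iw+siw$.

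The special condition and logarithmic depth can therefore be obtained together for a single factor of three.

▶ **Example 1.** Suppose a query has a GHD of width 2, which we are not given. Computing an HD and applying Log-GTA guarantees width 21. Main Result 1 guarantees a log-depth HD of width 6, which we can find in polynomial time.

### 1.2 The Additive Term Is Necessary

▶ **Main Result 2.** For all constants $2\le s\le w$, there are queries over arbitrarily many relations that have a width-$w$ HD with $iw=siw=s$, and for which:

- every HD of width less than $w+s$ has depth $\Omega(n)$;
- every HD of width less than $w+2s$ has depth $\Omega(\sqrt n)$.

▶ **Example 2.** Take $w=6$ and $s=2$. These queries have both a GHD and an HD of width 6, and Log-GTA produces a log-depth GHD that still has width 6. Yet their HDs of width 7 have linear depth, and their narrowest log-depth HDs have width exactly 10.

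We close the introduction with two consequences.

**When Log-GTA's Bound Holds for HDs.** The bound $\max(w,3iw)$ is valid for HDs exactly when $iw=1$ (Theorem 11) or $iw=w$ (Corollary 9). In every other case it is less than $w+2iw$, so Main Result 2 rules it out.

**A Complete Tradeoff in Terms of Width.** Consider queries with an HD of constant width $w\ge2$, and allow a constant width $W\ge w$. The optimal worst-case depth is $\Theta(n)$ for $W<2w$, $\Theta(\sqrt n)$ for $2w\le W<3w$, and $\Theta(\log n)$ for $W\ge3w$ (Theorem 18).

## 2 Related Work

**Shallow Decompositions.** Bodlaender [5] constructed log-depth tree decompositions of about three times the treewidth. Akatov [4] and Afrati et al. [3] treated hypergraphs. Bodlaender and Hagerup [6] determined the tradeoff between width and diameter for tree decompositions, which has a linear, a square-root, and a logarithmic regime. Theorem 18 is the analogue for HDs. The idea of balancing long jumps against slow sweeps, which underlies both of our square-root bounds, is familiar from that setting. The additive term in Main Result 2 is a different effect, caused by the special condition.

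**HDs versus GHDs.** Gottlob, Leone, and Scarcello introduced HDs [9] and characterized them by the game that we use throughout [10]. Adler [1] showed that HDs can need more width than GHDs. Adler, Gottlob, and Grohe [2] proved the bound $3w+1$ by repeatedly splitting the relations that guard a component with a balanced separator. Log-HD builds on this argument. Reed [12] combined such splits with splits that balance the size of the component. Done directly, that combination needs room for a fourth separator, which Log-HD avoids. Our lower-bound queries have the same optimal width for HDs and GHDs, and separate the two notions by depth.

**Other Work.** The algorithm of [7] computes HDs with logarithmic *recursion* depth, but its output need not be shallow. Decompositions of intersection width 1 are close to hinge decompositions [11]. The intersection bounds studied in [8] concern the number of attributes shared by two relations, which is a different parameter.

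## 3 Preliminaries

We review decompositions and the game that describes HDs.

### 3.1 Decompositions

A query is a hypergraph $H=(V,E)$ whose vertices are its attributes and whose $n$ hyperedges are its relations. As in [3], we assume that $H$ is connected and that widths are constants. For $\Lambda\subseteq E$, let $\mathrm{var}(\Lambda)$ be the union of the relations in $\Lambda$. We say that $\Lambda$ *covers* the subsets of $\mathrm{var}(\Lambda)$. Two attributes are *adjacent* if some relation contains both. For $C\subseteq V$, let $N(C)$ be the set of attributes outside $C$ that are adjacent to an attribute of $C$.

A **GHD** $(T,\chi,\lambda)$ consists of a rooted tree $T$ and, for each node $t$, a *bag* $\chi(t)\subseteq V$ and a set $\lambda(t)\subseteq E$, such that:

1. every relation is contained in some bag;
2. the nodes whose bags contain a given attribute form a subtree;
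3. $\lambda(t)$ covers $\chi(t)$.

Its **width** is $\max_t|\lambda(t)|$, and its **depth** is the depth of $T$. We write $T_t$ for the subtree rooted at $t$, and $\chi(X)$ for the union of the bags in a set $X$ of nodes. A GHD is an **HD** if it also satisfies the special condition:

4. $\mathrm{var}(\lambda(t))\cap\chi(T_t)\subseteq\chi(t)$ for every $t$.

Conditions 2 and 4 imply that in an HD,
$$\mathrm{var}(\lambda(t))\cap\chi(T_u)\subseteq\chi(u)\quad\text{for every descendant }u\text{ of }t.\tag{1}$$
We write $\mathrm{ghw}(H)$ and $\mathrm{hw}(H)$ for the minimum widths of a GHD and of an HD.

The components of $T-t$ are the *branches at* $t$. For a neighbor $u$ of $t$, let $T(t\to u)$ be the branch that contains $u$.

- The **intersection width** $iw$ is the least $s\ge1$ such that, for all adjacent $t,u$, some set $\mathrm{cc}(t,u)$ of at most $s$ relations covers $\chi(t)\cap\chi(u)$.
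- The **strong intersection width** $siw$ is the least $p\ge1$ such that, for all adjacent $t,u$, some set $\mathrm{sc}(t\to u)$ of at most $p$ relations covers $\mathrm{var}(\lambda(t))\cap\chi(T(t\to u))$.

Clearly $iw\le siw\le w$. For each relation we fix a node whose bag contains it, and call this node its *home*.

▶ **Lemma 3.** *The $\lambda$-labels of a GHD of width $w$ and intersection width $iw$ can be changed, without increasing the width, so that $siw\le\min(w,2iw)$.*

**Proof.** Let each $\lambda(t)$ be a smallest cover of $\chi(t)$, and consider a branch $B=T(t\to u)$. The relations of $\lambda(t)$ with homes in $B$ meet $\chi(t)$ only inside $\chi(t)\cap\chi(u)$. There are at most $iw$ of them, since otherwise replacing them by $\mathrm{cc}(t,u)$ would give a smaller cover. The other relations of $\lambda(t)$ meet $\chi(B)$ only inside $\chi(t)\cap\chi(u)$. So the former relations, together with $\mathrm{cc}(t,u)$, cover $\mathrm{var}(\lambda(t))\cap\chi(B)$. ◀

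We use the following consequences of conditions 1 and 2 without further comment. Let $C$ be a connected set of attributes. If $C$ avoids $\chi(t)$, then the bags meeting $C$ lie in one branch at $t$. If $C$ avoids $\chi(t)\cap\chi(u)$ for adjacent $t,u$, then these bags lie on one side of the tree edge $tu$. Every attribute of $N(C)$ occurs in a bag that meets $C$.

### 3.2 The Robber and Marshals Game

A robber has a *territory* $C$, initially $V$. In each *move*, $W$ marshals choose a set $\Lambda$ of at most $W$ relations. The move is *legal* if $\Lambda$ covers $N(C)$. The robber then chooses a connected component $C'$ of $C\setminus\mathrm{var}(\Lambda)$ as his new territory, and he is *caught* if there is none. Notice that $\Lambda$ covers $N(C')$, so $C'$ is also a component of $V\setminus\mathrm{var}(\Lambda)$.

The next two lemmas are the results of [10] and [9], with depth taken into account. We prove them in Appendix A.

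▶ **Lemma 4.** *$H$ has an HD of width at most $W$ and depth less than $d$ if and only if $W$ marshals can catch the robber within $d$ legal moves.*

▶ **Lemma 5.** *For constant $W$, we can decide in polynomial time whether $H$ has an HD of width at most $W$, and if so find one of minimum depth.*

## 4 Log-HD

We describe Log-HD as a strategy for the marshals. Fix a GHD $(T,\chi,\lambda)$ of width $w$, and write $s=iw$ and $p=siw$.

### 4.1 States

Along with the territory $C$, the marshals maintain:

- a **region** $R$, which is a subtree of $T$ containing every node whose bag meets $C$;
- a set $F$ of relations, called **tokens**, that covers $N(C)$.

Initially $R=T$ and $F=\emptyset$. The *position* of a token is the node of $R$ nearest to its home.

### 4.2 Two Kinds of Moves

**Node Move at $t\in R$:** The marshals play $F\cup\lambda(t)$. The bags meeting the new territory lie in one branch $B=T(t\to u)$, where $u\in R$. The new region is $R\cap B$. The new tokens are the old tokens positioned in $B$, together with $\mathrm{sc}(t\to u)$.

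**Edge Move at an edge $tu$ of $R$:** The marshals play $F\cup\mathrm{cc}(t,u)$. The bags meeting the new territory lie on one side $B$ of this edge. The new region is $R\cap B$. The new tokens are the old tokens positioned in $B$, together with $\mathrm{cc}(t,u)$.

▶ **Lemma 6.** *Both moves are legal. If $C'$ is the new territory, the new tokens cover $N(C')$.*

**Proof.** The moves are legal because they include $F$. Let $v\in N(C')$. Then $v\in\chi(B)$, and $v$ is covered by the move. If $v$ is covered by $\lambda(t)$ in a node move, it is covered by $\mathrm{sc}(t\to u)$. If it is covered by $\mathrm{cc}(t,u)$ in an edge move, there is nothing to prove.

Otherwise $v$ belongs to a token $e\in F$, and $v$ lies outside $\chi(t)$ (for a node move) or outside $\chi(t)\cap\chi(u)$ (for an edge move). Thus $v$ occurs only in bags of $B$, so the home of $e$ is in $B$. Every path leaving $B$ passes through the endpoint of $tu$ that lies in $B$, and this endpoint is in $R$. Hence the position of $e$ is in $B$, and $e$ is kept. ◀

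### 4.3 Log-HD

The marshals keep $|F|\le s+p$. They would like to play at a centroid of the region, but this could leave too many tokens in one branch. When it would, they play farther from the centroid, at a place where the robber has two kinds of options. He can give up the centroid, or he can let the number of tokens fall. Figure 1 shows one *epoch*. Log-HD repeats epochs until the robber is caught.

```
1  Choose z in R such that each branch at z contains the homes
     of at most half of the relations that meet C.
2  while z is in R:
3     Root R at z. Let F_t be the tokens positioned in the subtree of t.
4     if |F_t| <= s for all t != z:  make a node move at z
5     else let t != z be a deepest node with |F_t| > s, and
6        if |F_t| <= p:  make an edge move between t and its parent
7        else:           make a node move at t
```
**Figure 1** An epoch of Log-HD.

The node $z$ exists: all relations meeting $C$ have their homes in $R$, and every node-weighted tree has a centroid.

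▶ **Lemma 7.** *If $|F|\le s+p$ at the start of an epoch, this bound holds after each of its moves. The epoch has at most $p+1$ moves, and it at least halves the number of relations that meet the territory.*

**Proof.** Consider first a move after which $z$ is outside the region.

- In line 4, at most $s$ tokens are kept and at most $p$ are added.
- In line 6, the new region is the subtree of $t$. At most $p$ tokens are kept and at most $s$ are added.
- In line 7, the new region is the subtree of a child of $t$. Since $t$ is deepest, at most $s$ tokens are kept, and at most $p$ are added.

Now consider a move after which $z$ is still in the region. Such a move discards $F_t$. In line 6 it adds at most $s<|F_t|$ tokens, and in line 7 it adds at most $p<|F_t|$. In both cases $|F|$ decreases. These moves require $|F|>s$, so there are at most $p$ of them, followed by one final move.

At the end of the epoch, the region is a subtree that avoids $z$, so it lies in one branch at $z$. It contains the homes of all relations that meet the new territory. ◀

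▶ **Theorem 8 (First Main Result).** *If $H$ has a GHD of width $w$, intersection width $iw$, and strong intersection width $siw$, then $H$ has an HD of width at most $w+iw+siw$ and depth less than $(siw+1)(\lfloor\log_2 n\rfloor+1)$.*

**Proof.** Each move consists of at most $s+p$ tokens and at most $w$ other relations. By Lemma 7, no relation can meet the territory after $\lfloor\log_2n\rfloor+1$ epochs, so the robber has been caught by then. Apply Lemma 4. ◀

Together with Lemma 3, this gives a bound in the parameters of [3].

▶ **Corollary 9.** *If $H$ has a GHD of width $w$ and intersection width $iw$, then it has an HD of depth $O(iw\cdot\log n)$ and width at most*
$$w+iw+\min(w,2iw)\le\min(w+3iw,\,3w).$$

If depth does not matter, we can save one more marshal. This sharpens the bound $3\,\mathrm{ghw}+1$ of [2].

▶ **Corollary 10.** *Under the assumptions of Theorem 8, $\mathrm{hw}(H)\le w+iw+siw-1$. In particular, $\mathrm{hw}(H)\le3\,\mathrm{ghw}(H)-1$.*

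**Proof.** Replace $s$ and $p$ by $s-1$ and $p-1$ in the tests of lines 4–6. A move that removes $z$ from the region now leaves at most $s+p-1$ tokens, and any other move does not increase $|F|$. Every move shrinks $R$, so the robber is eventually caught. ◀

### 4.4 Intersection Width 1

When $iw=1$, the additive term can be removed.

▶ **Theorem 11.** *If $H$ has a GHD of width $w$ and intersection width 1, then it has an HD of width at most $\max(w,3)$ and depth less than $6(\lfloor\log_2n\rfloor+1)$.*

**Proof.** We first normalize the GHD, processing each tree edge $tu$ once. Let the relation $e$ contain $S=\chi(t)\cap\chi(u)$, and suppose its home $h$ is on the side of $u$. Replace the edge $tu$ by $th$. The two sides share exactly the attributes in $S$, and $S\subseteq\chi(h)$. So we still have a GHD, and $\chi(t)\cap\chi(h)=S$. The other tree edges keep their endpoints. In the end, each tree edge $tu$ has a covering relation $c_{tu}$ whose home is $t$ or $u$.

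Next, for each $t$, replace every relation of $\lambda(t)$ whose home is in a branch $T(t\to u)$ by $c_{tu}$. The result still covers $\chi(t)$. Now $c_{tu}$ contains $\mathrm{var}(\lambda(t))\cap\chi(T(t\to u))$, so $s=p=1$.

With these parameters, Log-HD has at most two tokens and makes only node moves. When it moves at $t$, each branch at $t$ holds at most one token. We replace this move by at most three narrower ones.

For each branch $T(t\to u)$ holding a token, in turn, make an edge move at $tu$. This takes at most three marshals. If the robber enters the branch, stop. Otherwise that token is replaced by $c_{tu}$, whose position in the new region is $t$.

If we have not stopped, all tokens are now positioned at $t$. Each attribute of $N(C)$ occurs both in a bag of $R$ and in the home of a token. The path between these nodes passes through $t$, so $N(C)\subseteq\chi(t)$. The marshals therefore play $\lambda(t)$ alone. If the robber then enters $T(t\to u)$, the single token $c_{tu}$ suffices.

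In every case the robber ends in a branch at $t$, with at most one more token than that branch held originally. This is all that Lemma 7 requires of a node move. ◀

▶ **Corollary 12.** *On queries of bounded generalized hypertree width, a polynomial-time algorithm, given only the query, finds an HD of depth $O(\log n)$ whose width $W$ satisfies the bounds of Theorem 8, Corollary 9, and Theorem 11 for every GHD to which they apply. In particular, $W\le3\,\mathrm{ghw}(H)$.*

**Proof.** Apply Lemma 5 for $W=1,2,\ldots$, and stop at the first HD of depth less than $2W(\lfloor\log_2n\rfloor+1)$. Each HD constructed above passes this test when $W$ is its stated width bound. ◀

On this HD, GYM runs in $O(\log n)$ rounds with $O(n(\mathrm{IN}^W+\mathrm{OUT})^2/M)$ communication [3, Theorem 15].

## 5 Lower Bounds

Fix $2\le s\le w$, and let $k=w+2s$. Throughout this section there are fewer than $k$ marshals.

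Our query is a sequence of *rooms* joined by *doors*. Covering a room takes $w$ relations, whereas a door can be covered by $s$ relations, its *bolts*. Each bolt also contains an extra attribute on one side of the door. A GHD can ignore this attribute. The marshals, however, must keep guarding it, and an attempt to release it only creates another attribute to guard.

### 5.1 The Queries $H_L$

Let $L\ge2$ and $m=8L^2$. There are rooms $0,\ldots,m$. For $1\le d\le m$, door $d$ lies between rooms $d-1$ and $d$. The $4L$ rooms whose numbers are odd multiples of $L$ are the *centers*. The *owner* of a door is whichever of its two rooms is nearer to a center. Thus, for a center $h$, each door between two rooms of $[h-L,h+L]$ is owned by the room nearer to $h$.

**Attributes.** A *cell* is a set of $2k$ attributes, and different cells are disjoint. A *row* is a union of cells.

- Each room has a *private row* of $w$ cells, indexed $1,\ldots,w$.
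- Each door has $s$ *chains*. A chain consists of rows $B_0,\ldots,B_k$ and further attributes $x_0,\ldots,x_{k-1}$, called *tags*.
- The row $B_0$ belongs to both rooms of the door. It has a cell for each pair $(i,i')\in\{1,\ldots,w\}^2$. This cell has index $i$ in the left room and index $i'$ in the right room.
- Each of $B_1,\ldots,B_k$ has $w$ cells, indexed $1,\ldots,w$, and belongs only to the owner of the door.

Let $K_t$ be the union of the rows that belong to room $t$. Then $S_d=K_{d-1}\cap K_d$ is the union of the $s$ rows $B_0$ of door $d$.

**Relations.**

- Room $t$ has $w$ *columns*. The $i$-th column is the union of the cells that have index $i$ in $t$.
- Each chain has relations $g_j=B_j\cup\{x_j\}$ for $0\le j<k$, and $g_k=B_k$. The relations $g_0$ of the chains of a door are its bolts.
- There is a binary relation on each pair of attributes of $K_t$. In each chain, there is also a binary relation $\{x_j,v\}$ for every $j<k$ and $v\in B_{j+1}$.

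We call the columns and the $g_j$ *large*. The hypergraph $H_L$ is connected and has $n=\Theta(L^2)$ relations. No relation contains two tags, and no column contains any.

A large relation either contains a cell or is disjoint from it, and fewer than $k$ binary relations cannot cover a cell. Therefore:

(∗) *If a set of fewer than $k$ relations covers a cell, then it includes a large relation containing that cell.*

▶ **Lemma 13.** *$H_L$ has an HD of width $w$ with $iw=siw=s$. Moreover, $\mathrm{ghw}(H_L)=w$.*

**Proof.** Take a path with nodes $0,\ldots,m$, rooted at 0. Give node $t$ the bag $K_t$, and let $\lambda(t)$ consist of its columns. For each chain and each $j<k$, attach a leaf to the owner of the chain's door, with bag $B_j\cup B_{j+1}\cup\{x_j\}$ and label $\{g_j,g_{j+1}\}$.

Conditions 1–3 hold by construction. The special condition is trivial at leaves, and holds on the path because $\mathrm{var}(\lambda(t))=\chi(t)$. The $s$ bolts of door $d$ serve as cc and sc, in both directions, between nodes $d-1$ and $d$. Between a leaf and its parent, the two relations $g_j,g_{j+1}$ do the same. Hence $siw\le s$.

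By (∗), covering $S_d$ with fewer than $k$ relations requires all its bolts or all columns of one of its rooms. Indeed, a missing bolt and a missing column of each room determine a cell that is not covered. Hence $iw\ge s$.

Finally, $K_t$ is a clique, so it lies in a bag of every GHD. Covering its private row takes at least $w$ relations by (∗). ◀

### 5.2 Runs and Hooks

Given a move $\Lambda$, a room is *full* if all its columns are in $\Lambda$, and a door is *bolted* if all its bolts are. As in the last proof, $\Lambda$ covers $S_d$ if and only if door $d$ is bolted or one of its rooms is full.

A *run* is a maximal interval of non-full rooms with no bolted door between them. Each room of a run has an uncovered attribute in its private row, and consecutive rooms of the run share an uncovered attribute. Since each $K_t$ is a clique, the uncovered attributes of these rooms lie in a single component of $V\setminus\mathrm{var}(\Lambda)$. The robber *occupies* the run if this component is his territory. Before the first move we take $\Lambda=\emptyset$, so he occupies $[0,m]$.

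Suppose the robber occupies $[l,r]$ with territory $C$. We say that his left end is *hooked* if $l>0$, room $l$ owns door $l$, and $C$ contains none of the $s$ tags $x_0$ of that door. The definition for the right end is symmetric, using door $r+1$. If the door at an end is bolted and is owned by the end room, that end is hooked. Since territories only shrink, a hooked end stays hooked for as long as the same room is at that end.

In the next two lemmas, the robber occupies $[l,r]$ after the move $\Lambda$, and $\Lambda'$ is the next legal move.

▶ **Lemma 14.** *Every run of $\Lambda'$ that meets $[l,r]$ is contained in $[l,r]$, and the robber can occupy it.*

**Proof.** For $t\in[l,r]$, the clique $K_t$ meets $C$, so $K_t\subseteq C\cup N(C)$. If $l>0$, then $\Lambda$ covers $S_l$, so $S_l\subseteq N(C)$ and $\Lambda'$ also covers $S_l$. Thus no run of $\Lambda'$ crosses door $l$. The same holds on the right. Finally, $\Lambda'$ covers $N(C)$, so the attributes of $K_t$ that it leaves uncovered lie in $C$, as does their component. ◀

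▶ **Lemma 15.** *Let $t\in[l,r]$ be full in $\Lambda'$. Say that $t$ is* charged on the left *if $l>0$ and either $t\ne l$ or the left end is hooked. Define* charged on the right *symmetrically. If $t$ is charged on one side, then $|\Lambda'|\ge w+s$. It cannot be charged on both sides.*

**Proof.** Suppose $t$ is charged on the left. We find $s$ relations in $\Lambda'$, each of which is a column of a room to the left of $t$ or contains a tag of door $l$.

If $t\ne l$, recall that $\Lambda'$ covers $S_l$. So it contains the $s$ bolts of door $l$, or the $w\ge s$ columns of room $l-1$ or of room $l$.

Otherwise the left end is hooked. Consider one of the $s$ chains of door $l$. As $|\Lambda|<k$, there is a least $j\ge0$ with $g_{j+1}\notin\Lambda$. Room $l$ is not full in $\Lambda$, so by (∗) the row $B_{j+1}$ has an attribute that $\Lambda$ leaves uncovered. This attribute is in $C$ and is adjacent to $x_j$. On the other hand $x_j\notin C$. For $j=0$ this holds because the end is hooked, and for $j>0$ because $g_j\in\Lambda$. Hence $x_j\in N(C)$, and some relation of $\Lambda'$ contains $x_j$. Different chains give different relations, since no relation contains two tags.

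These $s$ relations are different from the $w$ columns of $t$. A charge on the right likewise gives $s$ relations, each of which is a column of a room to the right of $t$ or contains a tag of door $r+1$. These are different from all the preceding ones. Two charges would therefore give $|\Lambda'|\ge w+2s=k$. ◀

### 5.3 The Robber's Strategies

▶ **Theorem 16 (Second Main Result).** *Every HD of $H_L$ of width less than $w+s$ has depth at least $4L^2$. Every HD of $H_L$ of width less than $w+2s$ has depth at least $L$.*

**Proof.** By Lemma 4, it suffices to show that the robber survives $4L^2$ moves in the first case and $L$ moves in the second. He always occupies a run, using Lemma 14.

**Fewer than $w+s$ marshals.** At most one room is full at a time. By Lemma 15, a room of the robber's run that becomes full is not charged on either side.

Suppose a move bolts a door between two rooms of his run, and the owner of that door is not full. He occupies the run of the owner, which has a hooked end at that door. From then on, any room of his run that became full would be charged. So he stays with the owner forever.

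Until this happens, every bolted door inside his run is next to a full room. A move therefore only deletes at most one room from the run, and he takes the longer remaining part. After the first deletion he has at least $m/2$ rooms, and $l>0$ or $r<m$. From then on, only an end room can be uncharged, so he loses at most one room per move. He survives at least $m/2=4L^2$ moves.

**Fewer than $w+2s$ marshals.** At most two rooms are full at a time, because $3w\ge w+2s$. Call a run *open* if it contains room 0 or room $m$. The strategy has two phases.

*Phase 1.* The robber occupies an open run. After each move, he counts the centers of his previous run that do not lie in an open run. If there are at most two, he takes an open run inside his previous run that has the most centers.

The first time he leaves $[0,m]$, he keeps at least $(4L-2)/2=2L-1$ centers. After that there is at most one open run inside his run, so he loses at most two centers per move. Hence, if Phase 1 continues, he still has a center after $L$ moves.

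If instead he counts three or more centers, he starts Phase 2. A full room is at distance less than $L$ from at most one center. So one of the counted centers, say $h$, has no full room at distance less than $L$. He occupies the run of $h$, which is not open.

*Phase 2.* The robber always occupies the run $[l,r]$ of $h$, so $l>0$ and $r<m$. Let $P(a)$ be the following statement:

> The left end is hooked or $h-l\ge a$, and the right end is hooked or $r-h\ge a$.

Initially $P(L-1)$ holds. Indeed, if $h-l\le L-2$, then room $l-1$ is not full, so door $l$ is bolted, and this door is owned by room $l$. The right end is symmetric.

Assume $P(a)$ with $1\le a\le L-1$, and consider the next move. By Lemma 15, a room $t\in[l,r]$ that becomes full must be at an end that is not hooked. Hence $|t-h|\ge a$. In particular $h$ is not full, and the robber occupies its new run $[l',r']$. There are three cases for the left end.

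- If $l'=l$, the end is still hooked or still at distance at least $a$.
- If $l'>l$ and room $l'-1$ is full, then $h-l'\ge a-1$.
- Otherwise door $l'$ is bolted. If $h-l'\le L-1$, this door is owned by room $l'$, so the end is hooked. If not, then $h-l'\ge L$.

The right end is symmetric, so $P(a-1)$ holds. The robber thus survives $L-1$ moves after the one that started Phase 2, and at least $L$ moves in total. ◀

Since $iw\le siw$, Theorem 8, Lemma 13, and Theorem 16 imply the following.

▶ **Corollary 17.** *Fix $2\le p\le w$, and consider the queries that have a GHD of width at most $w$ and strong intersection width at most $p$. The least $W$ for which all of them have HDs of width at most $W$ and depth $O(\log n)$ is $w+2p$. The same holds if the given decomposition must be an HD, or if depth $o(\sqrt n)$ is allowed.*

## 6 Doubling the Width

Afrati et al. [3] suggest that doubling the width of a decomposition may reduce its depth polynomially. For HDs it gives depth $O(\sqrt n)$, and our main results determine the rest of the tradeoff.

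▶ **Theorem 18.** *Fix $W\ge w\ge2$. Over queries with at most $n$ relations and $\mathrm{hw}\le w$, the worst-case minimum depth of an HD of width at most $W$ is*
$$\Theta(n)\ \text{ if } W<2w,\qquad \Theta(\sqrt n)\ \text{ if } 2w\le W<3w,\qquad \Theta(\log n)\ \text{ if } W\ge3w.$$

**Proof.** The first two lower bounds are Theorem 16 with $s=w$. For the third, take the chain query $R_1(A_0,A_1)\bowtie\cdots\bowtie R_n(A_{n-1},A_n)$. A move deletes at most $2W$ attributes from the territory and leaves at most $W+1$ intervals, so the robber survives $\Omega(\log n)$ moves by taking the longest.

The logarithmic upper bound is Corollary 9. For the other two, start from an HD of width at most $w$. Repeatedly remove any node that is not a home and has at most one child, putting its child, if any, in its place. This preserves conditions 1–4 and leaves fewer than $2n$ nodes, which proves the linear bound.

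It remains to catch the robber with $2w$ marshals in $O(\sqrt n)$ moves. Let $q=\lceil\sqrt n\rceil$. Say that the robber is *below* $u$ if all bags meeting $C$ are in $T_u$ and $N(C)\subseteq\chi(u)$. Initially he is below the root. When he is below $u$, choose a deepest $v\in T_u$ with $|T_u\setminus T_v|\le q$, and play $\lambda(u)\cup\lambda(v)$.

Suppose the bags meeting his new territory lie in $T_{v'}$ for a child $v'$ of $v$. Then he is below $v'$ by (1), and $|T_{v'}|<|T_u|-q$. This happens at most $2n/q$ times.

Otherwise these bags lie in $T_u\setminus T_v$. The marshals then keep $\lambda(v)$ and descend from $x=u$. After they play $\lambda(x)\cup\lambda(v)$, the bags meeting the territory lie in $T_{x'}\setminus T_v$ for a child $x'$ of $x$. By (1), $N(C)\subseteq\chi(x')\cup\mathrm{var}(\lambda(v))$, so $\lambda(x')\cup\lambda(v)$ is legal. The descent stays inside $T_u\setminus T_v$, so it ends within $q$ moves. ◀

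## 7 Conclusions and Future Work

We have shown that, for bounded width, a log-depth decomposition of at most three times the optimal width can be found in polynomial time. We have also shown that intersection width enters the bounds for HDs as a sum with $w$, whereas for GHDs it enters as a maximum.

Two gaps remain. First, our bounds are exact in terms of $w$ alone, and in terms of $w$ and $siw\ge2$, but not in terms of $w$ and $iw$. For $2\le iw<w$, we only know that the optimal width lies between $w+2iw$ and $w+iw+\min(w,2iw)$. Second, for fixed $iw<w$, we have not determined the worst-case depth at all widths below this optimum.

## A Proofs of Lemmas

### A.1 Lemma 4

Given an HD, the marshals start at its root and maintain that the robber is below the current node $u$, in the sense of Section 6. They play $\lambda(u)$, which is legal. If the robber survives, the bags meeting his new territory $C'$ lie in $T_{u'}$ for a child $u'$ of $u$. By (1),
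$$N(C')\subseteq\mathrm{var}(\lambda(u))\cap\chi(T_{u'})\subseteq\chi(u'),$$
so he is below $u'$. He is caught at a leaf at the latest.

Conversely, take the tree of a winning strategy. Each node $u$ has a territory $C_u$ and a move $\Lambda_u$, and has one child for each component of $C_u\setminus\mathrm{var}(\Lambda_u)$. Set
$$\lambda(u)=\Lambda_u,\qquad\chi(u)=\mathrm{var}(\Lambda_u)\cap(C_u\cup N(C_u)).$$
Condition 3 is immediate. The sets $C_u\cup N(C_u)$ shrink along every downward path, which gives condition 4.

For condition 1, let $u$ be a deepest node whose territory meets the relation $e$. Then $e\subseteq C_u\cup N(C_u)$. Since $e$ meets no territory of a child, and $\Lambda_u$ covers $N(C_u)$, we have $e\subseteq\chi(u)$.

For condition 2, the nodes whose territories contain an attribute $v$ form a path from the root. Only the last node $u_v$ of this path has $v$ in its bag. Any other node $u$ with $v\in\chi(u)$ has $v\in N(C_u)$. Such a node is not the root, and its parent's bag also contains $v$. Hence the nodes whose bags contain $v$ form a subtree rooted at $u_v$. ◀

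### A.2 Lemma 5

There are at most $(n+1)^W$ moves. Every territory other than $V$ is a component of $V\setminus\mathrm{var}(\Lambda)$ for some move $\Lambda$, so there are polynomially many territories. A territory $C$ can be won within $d$ moves exactly when some legal move leaves only components that can be won within $d-1$ moves. We compute these sets of territories for $d=1,\ldots,|V|$. This range suffices because a fastest strategy shrinks the territory at every move.

The construction in Appendix A.1 turns a fastest strategy into an HD of minimum depth. Territories at the same depth are disjoint, so this HD has at most $|V|^2$ nodes. ◀
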